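# Variance Reduction for Nonconvex Log-Sum-Exp Objectives: The Optimal Query Complexity at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the number of loss and gradient evaluations needed to approach an $\varepsilon$-stationary point of the log-sum-exp, at temperature $\eta$, of $N$ nonconvex $L$-smooth losses. This is the objective of tilted risk minimization and of KL-penalized distributionally robust learning. If the initial gap is $\Delta$, the answer is, up to universal constants,

$$
N+\min\Big\{\frac{NL\Delta}{\varepsilon^2},\ \ \frac{\sqrt N L\Delta}{\varepsilon^2}+\frac{NL^{3/4}\Delta}{\eta^{1/4}\varepsilon^{3/2}}\Big\}.
$$

The upper bound needs no bound on the losses or their gradients, and has no factor exponential in $1/\eta$. It holds for every convex aggregate of the losses that is Lipschitz and smooth for the $\ell_\infty$ norm, including Cox, ranking and contrastive objectives with nonlinear scores. The lower bound holds against all randomized algorithms, for a family of penalties that contains the KL and $\chi^2$ divergences.

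**Keywords.** Nonconvex Optimization, Variance Reduction, Oracle Complexity, Tilted Risk, Distributionally Robust Optimization

## 1 Introduction

Many training criteria combine the losses of $N$ examples by something other than their average. A basic case is the tilted risk (Li et al., 2021),

$$
F(x)=\eta\log\Big(\frac1N\sum_{i=1}^N e^{f_i(x)/\eta}\Big),\tag{1}
$$

where $f_i(x)$ is the loss of the model $x\in\mathbb R^d$ on example $i$, and $\eta>0$ is a temperature. It equals the worst expected loss over reweightings of the sample, penalized by $\eta$ times the KL divergence. It tends to the average loss as $\eta\to\infty$ and to the largest loss as $\eta\to0$.

We study the more general problem

$$
\min_{x\in\mathbb R^d}F(x)=\Phi(f(x)),\qquad f(x)=(f_1(x),\dots,f_N(x)).\tag{2}
$$

The $f_i$ are $L$-smooth and may be nonconvex. The known function $\Phi$ is convex, and it is $1$-Lipschitz and $(1/\eta)$-smooth for the $\ell_\infty$ norm. Up to a constant rescaling, this covers:

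- distributionally robust learning with a KL or $\chi^2$ penalty;
- the Cox partial likelihood with neural risk scores (Katzman et al., 2018);
- pairwise logistic ranking losses;
- contrastive losses, with one $f_i$ for each pair of an anchor and a candidate.

Let $\Delta$ bound the initial gap. When $\Phi$ is the average, variance reduction finds an $\varepsilon$-stationary point with $O(N+\sqrt NL\Delta/\varepsilon^2)$ evaluations of single losses and their gradients. For a general $\Phi$ we have

$$
\nabla F(x)=\sum_i p_i(x)\nabla f_i(x),\qquad p(x)=\nabla\Phi(f(x)),
$$

and each weight $p_i(x)$ may depend on all $N$ losses. Existing methods either make a full pass at every step, or assume bounds on the losses or their gradients and pay for them in the rate. For (1), that price is typically exponential in $1/\eta$. The question is how much of the $\sqrt N$ speed-up survives at a given temperature.

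We settle this question. Set

$$
\kappa=\frac{\eta L}{\varepsilon^2},\qquad m=\Big\lfloor\min\big\{\sqrt N,\ \max\{1,\kappa^{1/4}\}\big\}\Big\rfloor .\tag{3}
$$

The optimal number of evaluations is of order $N+NL\Delta/(m\varepsilon^2)$. In other words, one pass over the data can pay for $m$ gradient steps, and for no more than a constant times $m$. Apart from the additive $N$, there are three regimes.

| Temperature | Optimal number of evaluations |
|---|---|
| $\eta\le\varepsilon^2/L$ | $NL\Delta/\varepsilon^2$ |
| $\varepsilon^2/L\le\eta\le N^2\varepsilon^2/L$ | $NL^{3/4}\Delta/(\eta^{1/4}\varepsilon^{3/2})$ |
| $\eta\ge N^2\varepsilon^2/L$ | $\sqrt NL\Delta/\varepsilon^2$ |

At any fixed temperature, the rate of a plain average is therefore attained once $\varepsilon$ is small enough, with a constant that does not depend on the temperature.

The fourth root has a short explanation. After $m$ steps of length $\varepsilon/L$, a stored linearization of $f_i$ is wrong by about $\delta=m^2\varepsilon^2/L$. The first-order effect of these errors on $F$ is a weighted sum, whose gradient can be tracked by sampling. Their second-order effect is $\delta^2/\eta$. It stays below the progress $\varepsilon^2/L$ of one step as long as $m^4\le\kappa$. Our lower bound shows that, past this point, the second-order effect can hide the next descent direction.

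## 2 Comparison with previous work

**Finite sums.** The recursive gradient estimator of Nguyen et al. (2017) and Fang et al. (2018) gives the rate $N+\sqrt NL\Delta/\varepsilon^2$ for averages, and we use a recursion of the same type. Fang et al. (2018) and Zhou and Gu (2019) prove lower bounds of order $\sqrt NL\Delta/\varepsilon^2$ under mean-squared smoothness. We need this term for individually smooth losses and at finite temperature, so we prove it. We claim no priority for it in the case of plain averages.

**Composite objectives.** The prox-linear method solves (2) with $O(L\Delta/\varepsilon^2)$ full passes (Cartis et al., 2011; Drusvyatskiy and Paquette, 2019). To our knowledge, this was the best bound available under our assumptions.

Variance-reduced methods exist for a function of an average (Zhang and Xiao, 2019, 2022; Tran-Dinh et al., 2020; Qi et al., 2021), and for averages of such functions (Jiang et al., 2022). Several of them use prox-linear steps. They handle (1) as the logarithm of the average of $e^{f_i/\eta}$, which requires bounded Lipschitz losses and gives constants exponential in the range of the losses divided by $\eta$. Jin et al. (2021) allow unbounded Lipschitz losses and obtain an $\varepsilon^{-4}$ rate for divergences with a smooth conjugate, a class that excludes KL.

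**Sampling weights from a snapshot.** For convex problems, Achab et al. (2015) use Gibbs weights stored at the last full pass as a proposal distribution inside a variance-reduced method. Carmon et al. (2021) keep such weights valid by confining the iterates to a small ball, and Carmon and Hausler (2022) extend this to divergence-based objectives. Carmon et al. (2024) enlarge the ball by computing the weights from linearized losses. We use these ideas, together with sampling from the difference of two weight vectors (Carmon et al., 2019). The guarantees in these papers rely on convexity of the losses.

**Lower bounds.** Our hard instance is a chain of randomly oriented links, as in Carmon et al. (2020). It uses a smooth indicator of the current link, as in Arjevani et al. (2023).

**Our setting.** We assume only that the losses are smooth. The new ingredient of the upper bound is a potential whose decrease pays for the movement of both the iterate and the weights. The new ingredient of the lower bound is to store each link in the *values* of the losses, one sign per loss, and to let the curvature of $\Phi$ turn these values into a descent direction.

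## 3 A linearized variance-reduced algorithm

We first describe the outer method, called LVR, and then its sampling routine.

### 3.1 LVR: the outer method

Each phase starts with a full pass at a snapshot $\tilde x$. This gives the linearizations and defines their residuals:

$$
l_i(x)=f_i(\tilde x)+\langle\nabla f_i(\tilde x),x-\tilde x\rangle,\qquad r_i=f_i-l_i .
$$

The function $\Phi\circ l$ is convex and can be evaluated without further queries, so we keep it intact in each step. This is why the size of the gradients $\nabla f_i$ never enters the bound. Only the correction

$$
c^t=\sum_i p_i^t\,\nabla r_i(x^t),\qquad p^t=\nabla\Phi(l(x^t)),
$$

is replaced by an estimate $\hat c^t$.

> **Algorithm 1 (LVR).** *Parameters:* number of phases $K$, phase length $m$, radius $\rho$.
>
> Set $\tilde x\gets0$. For $k=1,\dots,K$:
>
> 1. Query every $f_i$ at $\tilde x$ and form $l$. Set $x^0\gets\tilde x$, $p^0\gets\nabla\Phi(l(x^0))$ and $\hat c^0\gets0$.
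> 2. For $t=0,\dots,m-1$:
>    - $x^{t+1}\gets\arg\min_{\|x-\tilde x\|\le\rho}\ \Phi(l(x))+\langle\hat c^t,x\rangle+L\|x-x^t\|^2$;
>    - $p^{t+1}\gets\nabla\Phi(l(x^{t+1}))$;
>    - if $\|x^{t+1}-\tilde x\|=\rho$ or $t+1=m$, set $\tau\gets t+1$ and go to line 3;
>    - $\hat c^{t+1}\gets\hat c^t+\mathrm{Sample}(p^{t+1},x^{t+1},x^t)+\mathrm{Sample}(p^{t+1}-p^t,x^t,\tilde x)$.
> 3. Set $\tilde x\gets x^\tau$.
>
> *Return:* draw $k\in\{1,\dots,K\}$ and $t\in\{0,\dots,m-1\}$ uniformly and independently, and output the iterate $x^{\min\{t+1,\tau\}}$ of phase $k$.

### 3.2 Choice of Sample

Given $w\in\mathbb R^N$ and a batch size $b$, draw independent indices $i_1,\dots,i_b$ with probabilities $|w_i|/\|w\|_1$, and set

$$
\mathrm{Sample}(w,x,x')=\frac{\|w\|_1}{b}\sum_{j=1}^b\operatorname{sign}(w_{i_j})\big(\nabla f_{i_j}(x)-\nabla f_{i_j}(x')\big).
$$

The output is $0$ if $w=0$. Each call uses fresh randomness and at most $2b$ queries. Its mean is $\sum_iw_i(\nabla f_i(x)-\nabla f_i(x'))$, and its mean squared error is at most

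$$
\|w\|_1^2\,L^2\|x-x'\|^2/b.\tag{4}
$$

The means of the two calls in Algorithm 1 add up to $c^{t+1}-c^t$.

## 4 Theoretical guarantees

**Definitions.** A *query* is a pair $(i,x)$, and its answer is $(f_i(x),\nabla f_i(x))$. An algorithm knows $\Phi,L,\Delta$ and $\varepsilon$. It may be randomized, may query any point of $\mathbb R^d$, and may output any point.

We call $x$ *$\varepsilon$-critical* if some $x'$ satisfies $\|x'-x\|\le\varepsilon/L$ and $\|\nabla F(x')\|\le\varepsilon$. This is the usual criterion for composite problems, where $\nabla F$ need not be Lipschitz. Proposition 4.3 converts it into a small gradient at the output itself.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\mathcal S_N$ for the probability simplex, and $\bar p=(1/N,\dots,1/N)$. The letters $c$ and $C$ without a superscript denote positive universal constants. The numbers $\kappa$ and $m$ are given by (3).

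**Assumptions.**

**A1.** Each $f_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.

**A2.** The function $\Phi$ is convex and differentiable, and for all $v,v'\in\mathbb R^N$,

$$
\|\nabla\Phi(v)\|_1\le1,\qquad\|\nabla\Phi(v)-\nabla\Phi(v')\|_1\le\|v-v'\|_\infty/\eta .
$$

**A3.** We have $\Phi(v)=\max_{p\in\mathcal S_N}\{\langle p,v\rangle-\eta\psi(p)\}$. The penalty $\psi$ is continuous and $1$-strongly convex for the $\ell_1$ norm, and $0\le\psi(p)\le N\|p-\bar p\|^2$.

Assumption A3 implies A2, and $\nabla\Phi(v)$ is then the maximizer (Nesterov, 2005). It holds for $\psi=\frac12\chi^2(\cdot\|\bar p)$. It also holds for $\psi=\mathrm{KL}(\cdot\|\bar p)$, which gives (1).

**Theorems.** We state the upper bound, then the matching lower bound.

**Theorem 4.1.** *Under A1 and A2, an $\varepsilon$-critical point can be found with probability at least $9/10$ using at most*

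$$
C\Big(N+\frac Nm\cdot\frac{L\Delta}{\varepsilon^2}\Big)
$$

*queries. If $\kappa\ge1$, this is achieved by Algorithm 1 with*

$$
b=4m,\qquad\rho=\frac{m\varepsilon}{10L},\qquad K=\Big\lceil\frac{8\cdot10^4L\Delta}{m\varepsilon^2}\Big\rceil .
$$

*If $\kappa<1$, it is achieved by the prox-linear method.*

**Theorem 4.2.** *Let $\Phi$ be any function satisfying A3, and suppose $L\Delta\ge100\varepsilon^2$. For every algorithm that makes fewer than*

$$
c\Big(N+\frac Nm\cdot\frac{L\Delta}{\varepsilon^2}\Big)
$$

*queries, there are a dimension $d$ and losses satisfying A1 on which its output is $\varepsilon$-critical with probability at most $1/2$.*

Since $N/m$ is of order $\min\{N,\sqrt N+N\kappa^{-1/4}\}$, the two theorems give the rate in the abstract.

A point with $\|\nabla F(x)\|\le\varepsilon$ is $\varepsilon$-critical, so Theorem 4.2 also applies to finding small gradients. The upper bound transfers to that task at the cost of an additive logarithmic number of passes.

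**Proposition 4.3.** *Assume A1 and A2. Let $\bar x$ be $\varepsilon$-critical and let $G=6\varepsilon+\max_i\|\nabla f_i(\bar x)\|$. Starting from $\bar x$, a point with $\|\nabla F\|\le25\varepsilon$ can be found deterministically with $N\lceil\log_2(3+3G^2/(\eta L))\rceil$ queries.*

**Remark 1 (What is counted).** These results concern queries. Algorithm 1 stores the $N$ gradients at the snapshot and solves an explicit strongly convex problem at each step. We do not claim that its running time is optimal.

## 5 Conclusion

We have determined, up to universal constants, the query complexity of nonconvex tilted risk minimization and of distributionally robust learning with a KL or $\chi^2$ penalty. Between the regimes of the average and of the maximum lies a third regime, with rate $N\eta^{-1/4}\varepsilon^{-3/2}$.

Two questions remain. Our hard losses in the third regime have gradients of norm at least of order $\sqrt{N\eta L}$, so a smaller known bound on the gradients might allow a better rate. For Cox, ranking and contrastive objectives, we have proved only the upper bound.

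## A Proofs

We use two standard consequences of A1 and A2. First, if $p=\nabla\Phi(v)$ and $p'=\nabla\Phi(v')$, then

$$
\frac\eta2\|p'-p\|_1^2\ \le\ \Phi(v')-\Phi(v)-\langle p,v'-v\rangle\ \le\ \frac{\|v'-v\|_\infty^2}{2\eta},\tag{5}
$$

see Nesterov (2018, Theorem 2.1.5). Second, if $l$ is the linearization of $f$ at $\tilde x$, then

$$
|F(x)-\Phi(l(x))|\le\|f(x)-l(x)\|_\infty\le\tfrac L2\|x-\tilde x\|^2.\tag{6}
$$

### A.1 Proof of Proposition 4.3

Convexity of $\Phi$ and $\|\nabla\Phi\|_1\le1$ give

$$
F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle-\tfrac L2\|y-x\|^2 .
$$

Hence $P=F+4L\|\cdot-\bar x\|^2$ is $7L$-strongly convex. Let $y^*$ be its minimizer, and let $x'$ witness that $\bar x$ is $\varepsilon$-critical. Since $\|\nabla P(x')\|\le9\varepsilon$, we get

$$
\|y^*-\bar x\|\le\frac{9\varepsilon}{7L}+\frac\varepsilon L\le\frac{3\varepsilon}L,\qquad\|\nabla F(y^*)\|=8L\|y^*-\bar x\|\le24\varepsilon .
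$$

Set $y^0=\bar x$. Let $P_k$ be obtained from $P$ by linearizing $f$ at $y^k$, and let $y^{k+1}$ minimize $P_k$. Write $e_k=\|y^k-y^*\|$. The function $P_k$ is $8L$-strongly convex, so (6) gives

$$
\begin{aligned}
P(y^*)+\tfrac L2e_k^2\ \ge\ P_k(y^*)&\ge P_k(y^{k+1})+4Le_{k+1}^2\\
&\ge P(y^*)+\tfrac72Le_{k+1}^2-L(e_k^2+e_{k+1}^2)+4Le_{k+1}^2 .
\end{aligned}
$$

Thus $e_{k+1}\le e_k/2$. All iterates lie within $6\varepsilon/L$ of $\bar x$. On that ball $\|\nabla f_i\|\le G$, so $\nabla F$ is $(L+G^2/\eta)$-Lipschitz there. Therefore

$$
\|\nabla F(y^k)\|\le24\varepsilon+3\cdot2^{-k}\Big(1+\frac{G^2}{\eta L}\Big)\varepsilon .
$$

Each iteration uses $N$ queries, which proves the claim. ∎

### A.2 Preliminaries to the proof of Theorem 4.1

**Lemma A.1.** *Suppose $F(y)\ge F(x)-\alpha-L\|y-x\|^2$ for all $y$, where $\alpha\le\varepsilon^2/(16L)$. Then $x$ is $\varepsilon$-critical.*

*Proof.* The function $F+2L\|\cdot-x\|^2$ is coercive, so it has a minimizer $x'$. From $F(x')+2L\|x'-x\|^2\le F(x)$ we get $L\|x'-x\|^2\le\alpha$. Hence $\|x'-x\|\le\varepsilon/(4L)$ and $\|\nabla F(x')\|=4L\|x'-x\|\le\varepsilon$. ∎

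For the rest of this subsection, let $\kappa\ge1$ and consider one phase. Expectations are conditional on its snapshot. Set

$$
\delta=\frac{L\rho^2}2,\qquad\omega=\frac{\varepsilon^2}{10^4L}.
$$

On the ball of radius $\rho$ around $\tilde x$ we have $|r_i|\le\delta$. Since $m^2\le m^4\le\kappa$,

$$
L\rho^2\le\eta,\qquad\delta^2/\eta\le\omega/4.\tag{7}
$$

For $t<\tau$, define

$$
d_t=\|x^{t+1}-x^t\|,\qquad q_t=\|p^{t+1}-p^t\|_1,\qquad A_t=Ld_t^2+\eta q_t^2,\qquad E_t=\|\hat c^t-c^t\|,
$$

and let $S=\sum_{t<\tau}A_t$.

**Lemma A.2.** *We have $\mathbb E\sum_{t<\tau}E_t^2\le\frac L4\,\mathbb ES$.*

*Proof.* Let $\xi_t=(\hat c^{t+1}-\hat c^t)-(c^{t+1}-c^t)$ if $t+1<\tau$, and let $\xi_t=0$ otherwise. The event $\{t+1<\tau\}$ and the arguments of both calls to Sample are determined before the indices of step $t$ are drawn. So $(\xi_t)$ is a martingale difference sequence.

The two calls are conditionally independent. By (4) and (7), on $\{t+1<\tau\}$ the conditional second moment of $\xi_t$ is at most

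$$
\frac{L^2d_t^2+L^2\rho^2q_t^2}b\le\frac{LA_t}b .
$$

Since $\hat c^0=c^0=0$, we have $\hat c^t-c^t=\sum_{j<t}\xi_j$ on $\{t<\tau\}$. Hence $\mathbb E[E_t^2\mathbf 1_{t<\tau}]\le(L/b)\,\mathbb ES$. Sum over $t<m$ and use $b=4m$. ∎

The next two lemmas use the potential

$$
H_t=\Phi(l(x^t))+\langle p^t,r(x^t)\rangle .
$$

By (5),

$$
H_0=F(\tilde x),\qquad H_t\le F(x^t)\le H_t+\frac{\delta^2}{2\eta}.\tag{8}
$$

**Lemma A.3.** *We have $\mathbb EF(x^\tau)\le F(\tilde x)-\frac18\mathbb ES+\frac38m\omega$.*

*Proof.* Fix $t<\tau$ and let $h=x^{t+1}-x^t$. The optimality condition for $x^{t+1}$, tested at the feasible point $x^t$, gives

$$
\langle p^{t+1},l(x^{t+1})-l(x^t)\rangle\le-\langle\hat c^t,h\rangle-2Ld_t^2 .
$$

The left inequality of (5), with $v=l(x^{t+1})$ and $v'=l(x^t)$, then yields

$$
\Phi(l(x^{t+1}))-\Phi(l(x^t))\le-\langle\hat c^t,h\rangle-2Ld_t^2-\tfrac\eta2q_t^2 .
$$

Each $r_i$ is $L$-smooth, so

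$$
\begin{aligned}
\langle p^{t+1},r(x^{t+1})\rangle-\langle p^t,r(x^t)\rangle
&=\langle p^t,r(x^{t+1})-r(x^t)\rangle+\langle p^{t+1}-p^t,r(x^{t+1})\rangle\\
&\le\langle c^t,h\rangle+\tfrac L2d_t^2+\delta q_t .
\end{aligned}
$$

Add the last two bounds, and use $E_td_t\le E_t^2/(2L)+Ld_t^2/2$ and $\delta q_t\le\delta^2/\eta+\eta q_t^2/4$. This gives

$$
H_{t+1}-H_t\le-\frac{A_t}4+\frac{E_t^2}{2L}+\frac{\delta^2}\eta .
$$

Summing over $t<\tau$ and applying (8), we obtain

$$
F(x^\tau)\le F(\tilde x)-\frac S4+\frac1{2L}\sum_{t<\tau}E_t^2+\frac{3m}2\cdot\frac{\delta^2}\eta .
$$

Lemma A.2 and (7) finish the proof. ∎

**Lemma A.4.** *Suppose $t<\tau$ and $\|x^{t+1}-\tilde x\|<\rho$. Then for all $y\in\mathbb R^d$,*

$$
F(y)\ge F(x^{t+1})-\alpha_t-L\|y-x^{t+1}\|^2,\qquad\text{where }\ \alpha_t=\frac\omega8+\frac{11}2\Big(A_t+\frac{E_t^2}L\Big).
$$

*Proof.* Let $g=\sum_ip_i^{t+1}\nabla f_i(x^{t+1})$. The ball constraint is inactive, so

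$$
\sum_ip_i^{t+1}\nabla f_i(\tilde x)=-\hat c^t-2L(x^{t+1}-x^t).
$$

Adding $c^{t+1}$ to both sides gives

$$
g=-2L(x^{t+1}-x^t)+(c^{t+1}-c^t)+(c^t-\hat c^t).
$$

The decomposition in Section 3.2 and (7) give $\|c^{t+1}-c^t\|\le Ld_t+L\rho q_t\le Ld_t+\sqrt{L\eta}\,q_t$. By Cauchy–Schwarz,

$$
\|g\|^2\le\big(3Ld_t+\sqrt{L\eta}\,q_t+E_t\big)^2\le11\,(LA_t+E_t^2).
$$

Convexity of $\Phi$ at $l(x^{t+1})$ and smoothness of the $f_i$ give

$$
F(y)\ge H_{t+1}+\langle p^{t+1},f(y)-f(x^{t+1})\rangle\ge H_{t+1}+\langle g,y-x^{t+1}\rangle-\tfrac L2\|y-x^{t+1}\|^2 .
$$

Conclude with (7), (8) and $\langle g,y-x^{t+1}\rangle\ge-\|g\|^2/(2L)-\frac L2\|y-x^{t+1}\|^2$. ∎

### A.3 Proof of Theorem 4.1

**The case $\kappa\ge1$.** A phase uses at most $N+4bm=N+16m^2\le17N$ queries. This gives the stated count.

Sum Lemma A.3 over the $K\ge8\Delta/(m\omega)$ phases. For the randomly chosen phase we get

$$
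\mathbb ES\le8\Delta/K+3m\omega\le4m\omega .
$$

If this phase reaches the boundary of its ball, then $\sum_{t<\tau}d_t\ge\rho$, and so $S\ge L\rho^2/m=100m\omega$. By Markov's inequality, this has probability at most $0.04$.

Let $\mathcal I$ be the complementary event. On $\mathcal I$ we have $\tau=m$, and Lemma A.4 applies to every step. For the randomly chosen step $t$, Lemma A.2 gives

$$
\mathbb E[\alpha_t\mathbf 1_{\mathcal I}]\le\frac\omega8+\frac{11}{2m}\cdot\frac54\,\mathbb ES\le28\omega .
$$

Since $\varepsilon^2/(16L)=625\omega$, Lemma A.1 shows that the failure probability is at most $0.04+28/625<0.1$.

**The case $\kappa<1$.** Here $m=1$ and the bound is the classical one. We include its proof. A prox-linear step moves from $\tilde x$ to the minimizer $x^+$ of $\Phi\circ l+L\|\cdot-\tilde x\|^2$. Let $e=\|x^+-\tilde x\|$. Strong convexity and (6) give, for all $y$,

$$
F(y)\ge F(x^+)+\tfrac L2e^2+L\|y-x^+\|^2-\tfrac32L\|y-\tilde x\|^2 .
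$$

Taking $y=\tilde x$ shows that the step decreases $F$ by at least $\frac32Le^2$. Using instead $\|y-\tilde x\|^2\le\frac43\|y-x^+\|^2+4e^2$ gives

$$
F(y)\ge F(x^+)-6Le^2-L\|y-x^+\|^2 .
$$

The shortest of $\lceil64L\Delta/\varepsilon^2\rceil$ steps has $6Le^2\le\varepsilon^2/(16L)$, and Lemma A.1 applies to its endpoint. ∎

### A.4 Preliminaries to the proof of Theorem 4.2

The notation introduced from here on is independent of that in A.1–A.3. We build losses whose smoothness constant is universal, and rescale them in A.5.

Assumption A3 gives

$$
\Phi(v+t\mathbf 1)=\Phi(v)+t,\qquad\Phi(0)=0,\qquad\nabla\Phi(0)=\bar p,\qquad\Phi(v)\ge\langle\bar p,v\rangle .
$$

Let $N\ge2000$. We distinguish two cases.

- **Case I:** $\eta<N^2$. Set $n=\lfloor N/2\rfloor$ and $s=\max\{1,\eta^{1/4}\}$.
- **Case II:** $\eta\ge N^2$. Set $n=N$ and $s=\sqrt N$.

**The construction.** The variable is $x=(z,w_1,\dots,w_J)\in\mathbb R^n\times(\mathbb R^D)^J$. Link $j$ of the chain has two secrets: a sign vector $\zeta_j\in\{\pm n^{-1/2}\}^n$ and a unit vector $u_j\in\mathbb R^D$. Moving $w_{j-1}$ a distance of order $s$ along $u_{j-1}$ exposes $\zeta_j$, one coordinate per query. Placing $z$ near $\zeta_j$ then exposes $u_j$. Each link will cost $O(s)$ in objective value and $\Omega(N)$ in queries.

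Fix a nondecreasing $C^\infty$ function $\varphi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

$$
\pi(w)=\Big(1-\varphi\Big(\frac{\|w\|}{10s}\Big)\Big)w,\qquad y_j=\langle u_j,\pi(w_j)\rangle\quad(1\le j\le J),\qquad y_0=4s .
$$

The map $\pi$ is the identity on the ball of radius $10s$, and $\|\pi\|\le20s$. Its first and second derivatives are bounded by $C$ and $C/s$. The activation of link $j$ is

$$
\beta_j=\varphi\Big(\frac{y_{j-1}}s-1\Big)\Big[1-\varphi\Big(1+\sum_{k=j}^J\varphi(y_k/s)^2\Big)\Big].
$$

Define $R$ and $\Lambda$ by $R(0)=\Lambda(0)=0$ and

$$
R'(t)=\varphi(2|t|)\big(1-\varphi(t/s-2)\big),\qquad\Lambda'(t)=\varphi\big(t/(5s)\big).
$$

Then $0\le R'\le1$ and $R\le4s$. The function $R$ vanishes on $[-\frac12,\frac12]$, and $R'=1$ on $(-\infty,-1]\cup[1,3s]$. Let $\Gamma(t)=1-\varphi(4t)$, which equals $1$ for $t\le\frac14$ and $0$ for $t\ge\frac12$. Set

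$$
a=\sum_{j=1}^J\beta_j\zeta_j,\qquad U=\sum_{j=1}^J\beta_j\,\Gamma(\|z-\zeta_j\|)\,(1+\tanh y_j),
$$

$$
g=M'\sum_{j=1}^J\Lambda(\|w_j\|)-M\sum_{j=1}^JR(y_j)-U .
$$

The universal constants $M,M'\ge1$ are fixed in the proof of Lemma A.7.

In Case I the losses are, for $i\le n$,

$$
f_i=g+s^2\sqrt n\,(z_i-a_i),\qquad f_{n+i}=g-s^2\sqrt n\,(z_i-a_i),
$$

with $f_N=g$ if $N$ is odd. In Case II they are

$$
f_i=g+\tfrac12\|z\|^2-n^{3/2}a_i\sin(z_i/\sqrt n).
$$

In both cases $F=g+W(z,a)$, where $W(z,a)$ is $\Phi$ applied to the vector $(f_i-g)_i$, viewed as a function of $z$ and $a$.

**Lemma A.5.** *At each point, all but at most one of the $\beta_j$ vanish together with all their derivatives. Each $\beta_j$ has first and second derivatives bounded by $C/s$ and $C/s^2$, both as a function of $y$ and as a function of $x$. Every $f_i$ is $\ell$-smooth for a universal constant $\ell\ge1$.*

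*Proof.* Let $k\ge0$ be the largest index with $y_k\ge2s$. For $j>k+1$, the first factor of $\beta_j$ vanishes near the point. For $j\le k$, the sum inside the second factor is at least $1$, so that factor vanishes with all its derivatives. Only $j=k+1$ remains.

Write $\Sigma=\sum_{k\ge j}\varphi(y_k/s)^2$. The derivatives of the second factor vanish unless $\Sigma<1$. In that case $\|\nabla_y\Sigma\|^2\le C\Sigma/s^2\le C/s^2$. The Hessian $\nabla^2_y\Sigma$ is diagonal, with entries of size at most $C/s^2$. This proves the bounds in $y$, with constants independent of $J$. They carry over to $x$ by the bounds on $\pi$, because each $y_k$ depends only on its own block $w_k$.

It follows that $U$ has bounded gradient and Hessian. The two sums in $g$ have block-diagonal Hessians with bounded blocks. Moreover,

$$
|a_i|\le\frac1{\sqrt n},\qquad\|\nabla a_i\|\le\frac C{s\sqrt n},\qquad\|\nabla^2a_i\|\le\frac C{s^2\sqrt n}.
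$$

In Case I, the Hessian of $f_i-g$ has norm at most $s^2\sqrt n\,\max_i\|\nabla^2a_i\|\le C$. In Case II, where $s=\sqrt n$, its norm is at most

$$
1+n^{3/2}\Big(\|\nabla^2a_i\|+\frac{2\|\nabla a_i\|}{\sqrt n}+\frac{|a_i|}n\Big)\le C .\qquad∎
$$

**Lemma A.6.** *For all $z\in\mathbb R^n$, all $a$ with $\|a\|_\infty\le n^{-1/2}$, and all $\zeta\in\{\pm n^{-1/2}\}^n$:*

1. *$\langle\nabla_zW,z-a\rangle\ge\|z-a\|/48$ whenever $\|z-a\|\ge1/4$;*
2. *$|\langle\nabla_aW,\zeta\rangle|\le4(1+\|\nabla_zW\|)$;*
3. *$W(z,a)\ge-1/2$ and $W(0,a)\le1$.*

*Proof. Case I.* Here $W=Q(z-a)$, where $Q(r)=\Phi(v)$ and $v=s^2\sqrt n\,(r,-r)$, padded with a zero if $N$ is odd. The function $Q$ is convex and nonnegative, with $Q(0)=0$. Claim 2 follows from $\nabla_aW=-\nabla_zW$.

For claim 1, let $r\ne0$ and put

$$
t^2=\frac1N\sum_iv_i^2\ \ge\ \frac23s^4\|r\|^2 .
$$

Let $\mu\le t$ be the mean of the positive parts $v_i^+$, and let $\theta=\min\{1/(2\eta),1/t\}$. The vector with coordinates $p_i=(1+\theta(v_i^+-\mu))/N$ lies in $\mathcal S_N$. By the symmetry of $v$,

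$$
\langle p,v\rangle=\theta t^2/2,\qquad\psi(p)\le N\|p-\bar p\|^2\le\theta^2t^2/2 .
$$

Using $s^4\ge\eta$ and $s\ge1$, we obtain

$$
Q(r)\ge\frac{\theta t^2}4\ge\frac18\min\Big\{\frac{t^2}\eta,\,t\Big\}\ge\frac1{12}\min\{\|r\|^2,\|r\|\}.
$$

Claim 1 follows because $\langle\nabla Q(r),r\rangle\ge Q(r)$.

At $z=0$, the vector $v$ has mean zero and $\|v\|_\infty\le s^2$. The Lipschitz bound and (5) give $W(0,a)\le\min\{s^2,s^4/(2\eta)\}\le1$. This proves claim 3.

*Case II.* Here $W=\frac12\|z\|^2+\Phi(v)$, with $v_i=-n^{3/2}a_i\sin(z_i/\sqrt n)$. Since $\|v\|_\infty\le n$, the vector $p=\nabla\Phi(v)$ satisfies $\|p-\bar p\|_1\le n/\eta\le1/n$. We have

$$
(\nabla_zW)_i=z_i-np_ia_i\cos(z_i/\sqrt n).
$$

Using $1-\cos t\le|t|$, we get

$$
\|\nabla_zW-(z-a)\|\le\frac{\|z\|}n+\sqrt n\,\|p-\bar p\|_1\le\frac{\|z-a\|+1}n+\frac1{\sqrt n}.
$$

When $\|z-a\|\ge1/4$, the right side is at most $\|z-a\|/2$. This proves claim 1, and shows that $\|z\|\le\frac54+2\|\nabla_zW\|$ always holds. Claim 2 follows from

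$$
|\langle\nabla_aW,\zeta\rangle|\le\sqrt n\sum_ip_i|z_i|\le\big(1+\sqrt n\,\|p-\bar p\|_1\big)\|z\|\le2\|z\| .
$$

Finally, $\Phi(v)\ge\langle\bar p,v\rangle\ge-\|z\|$, so $W\ge-1/2$. Also $W(0,a)=0$. ∎

**Lemma A.7.** *For suitable universal $M$ and $M'$, we have $F(0)-\inf F\le8MsJ$. Moreover, every $x$ with $\|\nabla F(x)\|\le1/50$ satisfies $\|w_J\|<10s$ and $\langle u_J,w_J\rangle>3s$.*

*Proof.* We have $g(0)=0$ and $g\ge-4MsJ-2$. With Lemma A.6(3), this bounds the gap.

Let $V(z,y)=W(z,a(y))-U-M\sum_jR(y_j)$, and write $\partial_k$ for the derivative in $y_k$. Then

$$
\nabla_{w_k}F=\partial_kV\cdot\nabla\pi(w_k)^\top u_k+M'\Lambda'(\|w_k\|)\frac{w_k}{\|w_k\|},\tag{9}
$$

where the last term is zero for $\|w_k\|\le5s$. Fix $x$ with $\|\nabla F(x)\|\le1/50$.

*Step 1: the coupling forces are bounded.* Since $\nabla_zF=\nabla_zW-\nabla_zU$, we have $\|\nabla_zW\|\le C$. By Lemmas A.5 and A.6(2), for every $k$,

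$$
|\partial_k(W-U)|\le\sum_j|\partial_k\beta_j|\,|\langle\nabla_aW,\zeta_j\rangle|+|\partial_kU|\le C_0 ,
$$

where $C_0$ is universal and does not depend on $M$ or $M'$. Set

$$
M=C_0+1,\qquad M'=2M\sup_w\|\nabla\pi(w)\|+1 .
$$

Then $|\partial_kV|\le2M$, and $\partial_kV\le-1$ whenever $R'(y_k)=1$.

If $\|w_k\|\ge10s$, then (9) has norm at least $1$, which is impossible. So $\|w_k\|<10s$ for every $k$. In particular, $\pi$ is the identity near $w_k$, and $y_k=\langle u_k,w_k\rangle$.

*Step 2: each $y_k$ is small or large.* We claim that

$$
y_k\le3s\ \text{ and }\ \partial_kV<0\quad\Longrightarrow\quad\|\nabla_{w_k}F\|\ge\tfrac45|\partial_kV|.\tag{10}
$$

If $\|w_k\|\le5s$, this is immediate from (9). Otherwise, the cosine of the angle between $u_k$ and $w_k$ is at most $3/5$. The distance from $u_k$ to the ray $\mathbb R_+w_k$ is then at least $4/5$, which gives (10).

By Step 1 and (10), no $y_k$ lies in $(-\infty,-1]\cup[1,3s]$. Hence, for each $k$, either $|y_k|<1$ or $y_k>3s$.

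*Step 3: the last one is large.* Suppose $|y_J|<1$. Let $j\ge1$ be the smallest index such that $|y_k|<1$ for all $k\ge j$. Then $y_{j-1}>3s$. Near $x$ we therefore have $\beta_j=1$, all other activations vanish, and $a=\zeta_j$.

Suppose first that $\|z-\zeta_j\|\ge1/4$. Since $\Gamma'\le0$, we have $\langle\nabla_zU,z-\zeta_j\rangle\le0$. Lemma A.6(1) then gives $\|\nabla_zF\|\ge1/48$, a contradiction.

Otherwise $\Gamma(\|z-\zeta_j\|)=1$, and

$$
\partial_jV=-MR'(y_j)-\tanh'(y_j)\le-\tanh'(1)<-0.4 .
$$

By (10), this is again a contradiction. Hence $y_J>3s$. ∎

**Lemma A.8.** *Draw all $u_j$ and $\zeta_j$ independently and uniformly. Let $B=\lfloor n/4\rfloor$ and $D\ge10(1600s^2J^2B+36)$. For any algorithm that makes at most $JB/2$ queries, the output satisfies $\langle u_J,w_J\rangle>\|w_J\|/6$ with probability at most $1/5$.*

*Proof.* Condition on the random seed of the algorithm. After it produces its output, let it continue with arbitrary fixed queries.

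We run it against a simulated oracle that works in stages $k=1,\dots,J$. At the start of stage $k$, the secrets $(u_j,\zeta_j)_{j<k}$ have been disclosed. Let $f_i^{(k)}$ be obtained from $f_i$ by replacing $y_j$ with $0$ for all $j\ge k$, except in the factor $1+\tanh y_k$. Call a query $(i,x)$ of stage $k$ a *hit* if $\|z-\zeta_k\|\le1/2$. The simulated oracle returns:

- the value and gradient of $f_i^{(k)}$ at $x$;
- the single coordinate of $\zeta_k$ that occurs in $f_i-g$, if there is one;
- whether the query is a hit.

The stage ends with its first hit or with its $B$-th query. The pair $(u_k,\zeta_k)$ is then disclosed.

In $f_i^{(k)}$, all $\beta_j$ with $j>k$ vanish. If the query is not a hit, the $k$-th term of $U$ also vanishes near $x$. The answer to such a query is thus determined by the earlier secrets and the disclosed coordinate of $\zeta_k$. In particular, until stage $k$ ends, the vectors $u_k,\dots,u_J$ remain uniform given everything the algorithm has been told.

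*The simulation agrees with the true oracle.* Consider a query of stage $k$ and an index $j\ge k$. Since $\|\pi\|\le20s$, Chebyshev's inequality shows that $|y_j|\ge1/2$ has conditional probability at most $1600s^2/D$. The stages contain at most $JB$ queries. So, except with probability $1600s^2J^2B/D$, every query of every stage $k$ has $|y_j|<1/2$ for all $j\ge k$. In that case $f_i=f_i^{(k)}$ near each queried point. By induction, the true and simulated runs coincide.

*Hits are rare.* Condition on the past at the start of stage $k$. Consider the run of $B$ queries in which each query is answered as though it were not a hit. It agrees with the simulated run up to and including the choice of the first hit.

When a query of this run is chosen, $n'\ge3n/4$ coordinates of $\zeta_k$ are still undisclosed, and their signs are independent and uniform. Each of them satisfies $z_i\zeta_{k,i}\le0$ with probability at least $1/2$. Every such coordinate contributes at least $1/n$ to $\|z-\zeta_k\|^2$, so a hit allows at most $n/4\le n'/3$ of them. By Hoeffding's inequality, this has probability at most $e^{-n'/18}\le e^{-n/24}$.

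A stage therefore contains a hit with probability at most $Be^{-n/24}\le1/20$, since $n\ge1000$. By Markov's inequality, with probability at least $9/10$, fewer than $J/2$ stages contain a hit. The stages then take more than $JB/2$ queries in total, so $u_J$ is still undisclosed when the output is produced.

*The output.* While $u_J$ is undisclosed, the event $\langle u_J,w_J\rangle>\|w_J\|/6$ has conditional probability at most $36/D$. The three exceptional probabilities sum to at most $1/5$. ∎

### A.5 Proof of Theorem 4.2

Write $T=L\Delta/\varepsilon^2\ge100$. It suffices to prove separately that $cN$ and $cNT/m$ queries are necessary.

**The term $N$.** Take $d=1$. Draw an index $i^*$ uniformly, and independently draw $\theta$ uniformly from $\{0,\pm7\varepsilon/L,\pm14\varepsilon/L\}$. Set

$$
f_{i^*}(x)=\tfrac L2(x-\theta)^2,\qquad f_i\equiv-2\eta N\quad(i\ne i^*).
$$

Since $\Phi$ is monotone and $1$-Lipschitz, the initial gap is at most $98\varepsilon^2/L\le\Delta$.

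Compare the maximizer $p$ in A3 with the point mass at $i^*$. Since $0\le\psi\le N$, we get $(1-p_{i^*})\,2\eta N\le\eta N$, so $p_{i^*}\ge1/2$. Hence $|F'(x)|\ge L|x-\theta|/2$, and every $\varepsilon$-critical point lies within $3\varepsilon/L$ of $\theta$.

An algorithm with at most $N/4$ queries finds $i^*$ with probability at most $1/4$. If it does not, its output is independent of $\theta$. Its success probability is at most $1/4+1/5<1/2$.

**The term $NT/m$ for $N<2000$.** Take all losses equal to one $L$-smooth function. Then $F$ is that function, and an $\varepsilon$-critical point has gradient norm at most $2\varepsilon$. We use the following result of Carmon et al. (2020). For every randomized algorithm, there is an $L$-smooth function with initial gap at most $\Delta$ such that, with probability at least $1/2$, each of the first $\lfloor cL\Delta/\varepsilon^2\rfloor$ query points has gradient norm larger than $2\varepsilon$.

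Count the output as one more query, and recall that at least one query is needed by the previous paragraph. This gives a lower bound of order $T$, which is the order of $NT/m$ here.

**The term $NT/m$ for $N\ge2000$.** Set

$$
\sigma=\frac{50\,\ell\,\varepsilon}L,\qquad\lambda=\frac{L\sigma^2}\ell=\frac{2500\,\ell\,\varepsilon^2}L .
$$

Apply the construction of A.4 with the same penalty $\psi$ at temperature $\eta/\lambda$. Call the resulting losses $\bar f_i$ and the resulting objective $\bar F$. Since $\eta/\lambda\le\kappa$, we have $s\le2m$. Choose

$$
J=\Big\lfloor\frac{\Delta}{8Ms\lambda}\Big\rfloor .
$$

If $J=0$, then $NT/m\le CN$, and the first part of the proof suffices. Otherwise $J\ge cT/m$.

Define $f_i(x)=\lambda\bar f_i(x/\sigma)$. By A3, the objective at temperature $\eta$ is $F(x)=\lambda\bar F(x/\sigma)$. Lemmas A.5 and A.7 show that A1 holds. Also,

$$
\nabla F(x)=50\varepsilon\,\nabla\bar F(x/\sigma).
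$$

If $x$ is $\varepsilon$-critical, then $x/\sigma$ is within distance $1$ of a point where $\|\nabla\bar F\|\le1/50$. By Lemma A.7, the last block of $x/\sigma$ then satisfies $\langle u_J,w_J\rangle>2s$ and $\|w_J\|<11s$. In particular, $\langle u_J,w_J\rangle>\|w_J\|/6$.

By Lemma A.8, an algorithm with at most $JB/2$ queries achieves this with probability at most $1/5$ over the random secrets. The same bound therefore holds for some fixed choice of the secrets. Since $JB/2\ge cNT/m$, the proof is complete. ∎
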